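# The Layer-by-Layer Oracle Complexity of Convex Nested Stochastic Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Optimal methods for convex nested stochastic composite optimization (NSCO) call every layer in every iteration, so the hardest layer sets the cost of all the others. We determine how many queries each individual layer needs, up to factors polynomial in the number of layers and an additive logarithm. The layers may be smooth, non-smooth or anything in between, and their values and derivatives may be noisy. Their Jacobians may be available in full or only through matrix-vector products. The complexity of a layer is that of a one-layer problem plus an explicit cost of nesting. This cost depends on the smoothness of the layers outside it and does not depend on the layers inside it. One multirate primal-dual method attains all these complexities simultaneously, on chains and on general computation graphs. The matching lower bounds hold for all randomized methods, even when every other layer is known.

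## 1 Introduction

### 1.1 Motivation

NSCO, introduced by Wang, Fang and Liu [19], is the problem

$$\min_{x\in X}\{f(x):=f_1\circ f_2\circ\dots\circ f_k(x)+u(x)\},\tag{1.1}$$

where each layer $f_i$ has its own stochastic oracle. Zhang and Lan [22] showed that for convex and suitably monotone layers, their stochastic sequential dual (SSD) method reaches accuracy $\epsilon$ in $\mathcal O(1/\epsilon^2)$ iterations. Their revised paper [23] also admits general non-smooth layers with noisy arguments. For a class of methods, it shows that a non-smooth outer layer forces this order even under strong convexity.

The question behind both papers is whether nesting makes optimization harder. In [22], the iteration bound is compared with a sum of one-layer complexities, each obtained by linearizing all layers but one. This leaves the question open for the individual layers. If a single layer is noisy or non-smooth, SSD calls *all* layers on the order of $1/\epsilon^2$ times. Yet one layer may be an expensive simulation and another a cheap random draw.

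For sums, such costs can be separated by gradient sliding [10, 11] and its extensions [7, 12, 20, 21]. See [4] for low-dimensional summands and [16] for Hölder-smooth terms with bilinear coupling. For two layers with a known outer function, [24, 25] separate Jacobian evaluations from the subsequent matrix-vector and proximal operations.

A general nest has two further difficulties. First, the output of a layer enters an unknown nonlinear function, so errors in its values matter. Second, its derivative is a matrix that is often too large to form. Automatic differentiation supplies only products with this matrix and its transpose, and these products are then the real cost.

We therefore ask: *which vectors $(N_1,\dots,N_k)$ of query counts suffice to solve (1.1) to accuracy $\epsilon$?*

### 1.2 Our Contributions

We use units in which the Lipschitz constants and radii are at most one; Subsection 1.3 gives the precise assumptions. Layer $i$ is described by four quantities:

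- $\omega_i(r)$ bounds its linearization error at distance $r$.
- $\sigma_i$ bounds the noise in its derivatives.
- $\tau_i$ bounds the noise in its values.
- $\chi_i=0$ if its oracle returns Jacobians, and $\chi_i=1$ if it returns only matrix-vector products.

Write $j\prec i$ if layer $j$ is outside layer $i$, which for (1.1) means $j<i$. Define

$$\Omega_i(r):=\min\Big\{2r,\ \sum_{j\prec i}\omega_j(r)\Big\},$$

$$\mathcal E_i(N):=\underbrace{N\omega_i(N^{-3/2})+\frac{\sigma_i}{\sqrt N}}_{\text{one-layer error}}\;+\;\underbrace{\Omega_i\Big(\frac{\chi_i}{N}+\frac{\tau_i}{\sqrt N}\Big)}_{\text{cost of nesting}}.\tag{1.2}$$

Let $N_i^*(\epsilon)$ be the least integer $N\ge1$ with $\mathcal E_i(N)\le\epsilon$.

Firstly, we give one method that reaches expected accuracy $\epsilon$ with

$$\mathcal O\big(k^2\,[N_i^*(\epsilon)+\log(3/\epsilon)]\big)$$

queries to layer $i$, for all $i$ at once (Theorem 1).

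Secondly, we prove that every randomized method needs at least a constant times $N_i^*(\epsilon)/k^2$ queries to layer $i$, even if it knows all other layers (Theorem 3 and Corollary 1). Hence, for fixed $k$ and apart from the logarithm, there is no trade-off between layers. The same method is order-optimal for every assignment of prices to the oracles.

Table 1 lists some consequences. A smooth layer costs no more because non-smooth or noisy layers lie inside it. In contrast, even an exact affine layer needs order $1/\epsilon$ products when a non-smooth layer lies outside it.

**Table 1: Order of $N_i^*(\epsilon)$.** The inner layers are arbitrary, and $1\le q\le2$.

| Layer $i$ | Outer layers smooth | $\Omega_i(r)\asymp r^q$ near $0$ | An outer layer non-smooth |
|---|---|---|---|
| Smooth, exact Jacobian oracle | $\epsilon^{-1/2}$ | $\epsilon^{-1/2}$ | $\epsilon^{-1/2}$ |
| Affine or smooth, exact matrix-free oracle | $\epsilon^{-1/2}$ | $\epsilon^{-1/q}$ | $\epsilon^{-1}$ |
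| Affine or smooth, noise in values only | $\epsilon^{-1}$ | $\epsilon^{-2/q}$ | $\epsilon^{-2}$ |
| Non-smooth, or noise in derivatives | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |

Thirdly, the result improves on [22] even when all layers receive the same budget. With an $L$-smooth outer layer, [22, Theorem 1] charges order $\tau_2/\sqrt N$ for noise in the inner values, whereas (1.2) charges order $L\tau_2^2/N$. Under $\alpha$-strong convexity with $L\ge\alpha$, Theorem 2 removes the factor $1+L/\alpha$ from the $1/\epsilon$ terms of [22, Theorem 6].

The method gives every layer its own clock. It is analyzed through a bound showing that the duality gap locates each multiplier to a precision set by the outer layers alone.

Several ingredients are borrowed. Auxiliary inputs for layers appear in [23]. The correction step is Tseng's [18], and its noise analysis follows [8]. Averaging between expensive queries comes from sliding [10, 12, 21], and the acceleration and treatment of weak smoothness follow [9, 15]. The lower bounds build on [1, 3, 6, 13, 14].

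### 1.3 Notation and Assumptions

Norms are Euclidean or operator norms, and $B$ is the unit ball of the relevant space. The symbols $c,C,C_0$ denote positive absolute constants.

We allow a general computation graph. The layers are the vertices $1,\dots,k$. Edges go from higher to lower indices, and every vertex lies on a path from $k$ to $1$. Each edge carries a vector.

Layer $i$ maps the concatenation $y_i$ of its incoming vectors to the concatenation of its outgoing vectors. The input of layer $k$ is $y_k=x$, and the output of layer $1$ is a scalar. We write $j\prec i$ if $j\ne i$ and there is a directed path from $i$ to $j$.

For $y=(y_1,\dots,y_k)$, let $(Sy)_i$ collect the blocks of $y$ on the edges leaving $i$, with $(Sy)_1:=0$. For the chain (1.1), $(Sy)_i=y_{i-1}$.

Let $f_i'$ be a fixed measurable selection of Jacobians or subgradient matrices, and put

$$\ell_i(y;z):=f_i(z)+f_i'(z)(y-z).$$

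The *forward values* $y(x)$ and the *backpropagated multipliers* $\mu(x)$ are defined by

$$y_k(x)=x,\qquad (Sy(x))_i=f_i(y_i(x))\quad(i\ge2),$$

$$\mu_1(x)=1,\qquad (S^\top\mu(x))_i=f_i'(y_i(x))^\top\mu_i(x)\quad(i<k).$$

The objective is $f(x):=f_1(y_1(x))+u(x)$. Fix a minimizer $x^*$, and set $f_*:=f(x^*)$ and $y^*:=y(x^*)$.

**Assumption 1 (scale).** The set $X\subseteq B$ is compact and convex. The function $u$ is continuous and $\alpha$-strongly convex, with $\alpha\ge0$. Every $f_i$ is 1-Lipschitz on its whole input space, $\|f_i'\|\le1$, and $\|y_i(x)\|\le1$ for $x\in X$.

Given Lipschitz constants and balls containing the forward values, this is a choice of origins and units. It has the following consequence.

> **(N)** If $x$ changes by $v_0$ and vectors $v_i$ are added to the outputs of the layers, then each input $y_j$ changes by at most $\|v_0\|+\sum_{i\ge1}\|v_i\|$.

To see this, evaluate the layers in the order $k,\dots,1$. Each acts nonexpansively on the concatenation of all vectors computed but not yet used.

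**Assumption 2 (convexity).** We are given $\Lambda_1=\{1\}$ and closed convex sets $\Lambda_i$ with $0\in\Lambda_i\subseteq B$ for $i\ge2$. For all $i$, we have $\mu_i(x)\in\Lambda_i$ for $x\in X$, and

$$\langle\lambda,f_i(y)-\ell_i(y;z)\rangle\ge0\qquad\text{for all }\lambda\in\Lambda_i\text{ and all }y,z.$$

The convexity and monotonicity assumptions of [22] imply this. Take $\Lambda_i=B$ for affine layers and the nonnegative part of $B$ for the others.

A *modulus* is a function $\omega$ with $0\le\omega(r)\le2r$ such that $\omega(r)/r$ is nondecreasing and $\omega(r)/r^2$ is nonincreasing. It is continuous and satisfies, for $r>0$,

$$\omega(r)\min\{s/r,\ s^2/r^2\}\le\omega(s)\le\omega(r)(1+s^2/r^2).\tag{1.3}$$

**Assumption 3 (smoothness).** For given moduli $\omega_i$, we have $\|f_i(y)-\ell_i(y;z)\|\le\omega_i(\|y-z\|)$ for all $y,z$.

Affine, $L$-smooth, Hölder-smooth and arbitrary non-smooth layers correspond to $0$, $\min\{Lr^2/2,2r\}$, $\min\{Hr^q,2r\}$ and $2r$, respectively. Each $\Omega_i$ is also a modulus.

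**Assumption 4 (oracles).** A query to layer $i$ at $z$ draws a fresh $\xi$. The estimators $f_i(z,\xi)$ and $f_i'(z,\xi)$ are unbiased, and for given $\sigma_i,\tau_i\in[0,1]$,

$$\mathbb E\|f_i(z,\xi)-f_i(z)\|^2\le\tau_i^2,\qquad \mathbb E\|f_i'(z,\xi)-f_i'(z)\|^2\le\sigma_i^2.$$

A *Jacobian oracle* ($\chi_i=0$) returns both estimators. A *matrix-free oracle* ($\chi_i=1$) also takes two vectors $a,\lambda$, and returns only

$$f_i(z,\xi),\qquad f_i'(z,\xi)a,\qquad f_i'(z,\xi)^\top\lambda.$$

A *problem class* fixes the graph and the parameters $(\omega_i,\sigma_i,\tau_i,\chi_i)$. It contains all instances, in all dimensions, that satisfy Assumptions 1–4 with $\alpha=0$. A method is given $X$, $u$ and the sets $\Lambda_i$, and must return a point of $X$.

## 2 The Multirate Framework

### 2.1 Saddle Point Reformulation

For $\lambda\in\Lambda:=\prod_i\Lambda_i$, define

$$\mathcal L(y,\lambda):=u(y_k)+\sum_{i=1}^k\langle\lambda_i,f_i(y_i)-(Sy)_i\rangle .$$

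Note that $\mathcal L(y(x),\lambda)=f(x)$ for every $\lambda\in\Lambda$.

**Proposition 1** *The function $f-u$ is convex on $X$. If $y_k=x\in X$, then*

$$f(x)\le\mathcal L(y,\mu(x))\le f(x)+\sum_j\omega_j(\|y_j-y_j(x)\|).\tag{2.1}$$

*Proof* Write $\mu=\mu(x)$. Subtract $\mathcal L(y(x),\mu)$ from $\mathcal L(y,\mu)$ and use the recursion for $\mu$. For any $y$ with $y_k\in X$, this gives

$$\begin{aligned}\mathcal L(y,\mu)-f(x)={}&u(y_k)-u(x)+\langle\mu_k,f_k'(x)(y_k-x)\rangle\\&+\sum_j\langle\mu_j,f_j(y_j)-\ell_j(y_j;y_j(x))\rangle .\end{aligned}$$

The $j$th term of the last sum lies in $[0,\omega_j(\|y_j-y_j(x)\|)]$, which proves (2.1). Taking $y=y(x')$ shows that $f-u$ has a subgradient at every $x\in X$, so it is convex. ∎

For a target accuracy $\epsilon>0$, set

$$R:=\min\{1,\sqrt{\epsilon/\alpha}\},\qquad \kappa:=\frac{\epsilon}{kR^2},$$

$$\delta_i:=\max\{r\le R:\Omega_i(r)\le\epsilon\},\qquad \rho_i:=1+\frac{\delta_i^2}{\epsilon},$$

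where $R=1$ if $\alpha=0$. We show the argument $\epsilon$ only when needed. The number $\delta_i$ is the error in the output of layer $i$ that the outer layers can tolerate.

Both $R$ and $\delta_i$ are nondecreasing in $\epsilon$. Moreover $\delta_i\ge\min\{R,\epsilon/2\}$, and $\delta_j\ge\delta_i$ for $j\prec i$. Using $X\subseteq B$ when $R=1$, and strong convexity otherwise, we get

$$\frac{\epsilon}{R^2}\|x-x^*\|^2\le4\epsilon+2(f(x)-f_*)\qquad(x\in X).\tag{2.2}$$

Let $Y_i:=\rho_iB$ for $i<k$, let $Y_k:=X$, and let $Y(\epsilon):=\prod_iY_i$. For the analysis, define a regularized dual function and a gap function by

$$D_\epsilon(\lambda):=\min_{y\in Y(\epsilon)}\Big\{\mathcal L(y,\lambda)+\kappa\sum_i\|y_i-y_i^*\|^2\Big\},\qquad Q_\epsilon(x,\lambda):=f(x)-D_\epsilon(\lambda).$$

Choosing $y=y^*$ gives $D_\epsilon\le f_*$. Thus $f(x)-f_*$ and $f_*-D_\epsilon(\lambda)$ both lie in $[0,Q_\epsilon(x,\lambda)]$.

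The next proposition explains why only outer layers appear in (1.2).

**Proposition 2** *For all $x\in X$, $\lambda\in\Lambda$ and $i$,*

$$\frac{\delta_i^2}{20\epsilon}\|\lambda_i-\mu_i(x)\|^2\le\big(f_*-D_{2\epsilon}(\lambda)\big)+9\big(f(x)-f_*\big)+17\epsilon .$$

*Proof* The case $i=1$ is trivial. For $i\ge2$, put

$$d:=\|\lambda_i-\mu_i(x)\|\le2,\qquad v:=\frac{\delta_i^2}{10\epsilon}(\lambda_i-\mu_i(x)),\qquad r:=\|v\|.$$

Evaluate the graph at $x$, adding $v$ to the output of layer $i$, and let $y$ be the resulting inputs. Only the $y_j$ with $j\prec i$ differ from $y_j(x)$, and by (N) they differ by at most $r$. For these $j$,

$$r\le\frac{\delta_i(\epsilon)^2}{5\epsilon}\le\frac{\delta_j(2\epsilon)^2}{2\epsilon}.$$

Hence $y\in Y(2\epsilon)$.

For every $\lambda'\in\Lambda$ we have $\mathcal L(y,\lambda')=u(x)+f_1(y_1)-\langle\lambda_i',v\rangle$. In particular, $\mathcal L(y,\mu(x))\le f(x)+2r$. Together with (2.1) and (1.3), this gives

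$$\mathcal L(y,\lambda)=\mathcal L(y,\mu(x))-dr\le f(x)+\Omega_i(r)-dr\le f(x)+\epsilon+\frac{\epsilon r^2}{\delta_i^2}-dr .$$

Next, $\kappa(2\epsilon)\le2\kappa(\epsilon)$. So (N), (2.2) and $\delta_i\le R$ give

$$\kappa(2\epsilon)\sum_j\|y_j-y_j^*\|^2\le\frac{4\epsilon}{R^2}\big(\|x-x^*\|^2+r^2\big)\le16\epsilon+8(f(x)-f_*)+\frac{4\epsilon r^2}{\delta_i^2}.$$

Adding the two bounds yields

$$D_{2\epsilon}(\lambda)\le f_*+9(f(x)-f_*)+17\epsilon-dr+\frac{5\epsilon r^2}{\delta_i^2}.$$

The last two terms sum to $-d^2\delta_i^2/(20\epsilon)$. ∎

### 2.2 The Algorithm

The method runs in stages, each of which halves the target accuracy. We describe the stage with target $\epsilon$.

Layer $i$ owns the variable $w_i=(y_i,\lambda_i)\in W_i:=Y_i\times\Lambda_i$. Set

$$\beta:=\frac{\kappa}{200},\qquad\gamma_i:=\frac{\delta_i^2}{1000k\epsilon},\qquad H_i:=\operatorname{diag}(\beta I,\gamma_iI).$$

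Let $\|w\|_i^2:=\langle H_iw,w\rangle$, and let $\|\cdot\|_{i*}$ be the dual norm. Linearizing the layer at $z$ gives the operator

$$\Phi_{i,z}(y,\lambda):=\big(f_i'(z)^\top\lambda,\ -\ell_i(y;z)\big).$$

Let $\Phi_{i,z}(\cdot\,;\xi)$ be its sampled version. One matrix-free query evaluates the sampled operator at one point. One Jacobian query determines it everywhere.

Let $\bar n_i$ be the least integer $n\ge1$ with $n\omega_i(Rn^{-3/2})\le\epsilon$, and define

$$K_i(\epsilon):=\bar n_i+\frac{\sigma_i^2R^2}{\epsilon^2}+\frac{\chi_iR}{\delta_i}+\frac{\sigma_i^2+\tau_i^2}{\delta_i^2},\qquad n_i:=\lceil C_0k^2K_i(\epsilon)\rceil .\tag{2.3}$$

An artificial time $t$ runs from $0$ to $1$. Layer $i$ divides it at the points $t_p=(p/n_i)^2$, into intervals of lengths $m_p=t_p-t_{p-1}$ for $p=1,\dots,n_i$. The index $i$ is suppressed in Steps 2 and 4.

**Algorithm 1: One stage of the multirate method**

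*Input:* $\epsilon>0$, $x^-\in X$ and $\lambda^-\in\Lambda$.

1. Evaluate the graph at $x^-$, replacing the value of each layer $i$ by the mean of $n_i$ samples. Let $\hat y_i^1$ be the projection onto $B$ of the resulting input to layer $i$. Set $\hat w_i^1:=(\hat y_i^1,\lambda_i^-)$.

2. When a layer starts its $p$th interval, with center $\hat w^p=(\hat y^p,\hat\lambda^p)$, it makes one query at
$$z^p:=\frac1{t_p}\Big(\int_0^{t_{p-1}}y(t)\,dt+m_p\hat y^p\Big).$$
It forms the predictor
$$P^p(w):=\begin{cases}\Phi_{z^p}(\hat w^p;\xi)&\text{if }\chi=1,\\ \Phi_{z^p}(w;\xi)&\text{if }\chi=0.\end{cases}$$
During this interval its operator is $T^t(w):=P^p(w)+H(w-\hat w^p)/m_p$.

3. At time $t$, let $w(t)=(y(t),\lambda(t))\in\prod_iW_i$ satisfy, for all $w=(y,\lambda)\in\prod_iW_i$,
$$\sum_i\langle T_i^t(w_i(t)),w_i(t)-w_i\rangle+\langle\lambda(t),Sy\rangle-\langle\lambda,Sy(t)\rangle+u(y_k(t))-u(y_k)\le0.\tag{2.4}$$

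4. When a layer ends its $p$th interval, it computes the average $\bar w^p=(\bar y^p,\bar\lambda^p)$ of its variable over that interval. It makes a fresh query $g^p:=\Phi_{z^p}(\bar w^p;\xi')$ and sets
$$\hat w^{p+1}:=\operatorname{Proj}_W\big(\bar w^p-m_pH^{-1}(g^p-P^p(\bar w^p))\big).$$

*Output:* $x^+:=\int_0^1y_k(t)\,dt$ and $\lambda^+:=\int_0^1\lambda(t)\,dt$.

Each predictor is a constant plus a skew-symmetric linear map. The terms involving $S$ come from the skew-symmetric map $(y,\lambda)\mapsto(-S^\top\lambda,Sy)$. Thus (2.4) is a strongly monotone variational inequality and has a unique solution. Solving it needs no queries. Its solution changes only when some layer starts an interval, so all the integrals are finite sums.

For a chain with matrix-free oracles, (2.4) splits into small pieces. The variable $y_k(t)$ is given by one proximal step for $u$. Each pair $(y_{i-1}(t),\lambda_i(t))$ is the saddle point on $Y_{i-1}\times\Lambda_i$ of a function

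$$\langle a,y\rangle+\langle\lambda,v-y\rangle+\frac{\beta}{2m}\|y-\hat y\|^2-\frac{\gamma_i}{2m'}\|\lambda-\hat\lambda\|^2,$$

where $a,v$ are stored vectors and $m,m'$ are the current interval lengths of the two layers. This pair is recomputed only when one of those two layers starts an interval. No matrix is stored or multiplied between queries.

## 3 Convergence Analysis

### 3.1 A Modular Bound for Each Layer

Put

$$h_i:=n_i\omega_i(Rn_i^{-3/2}),\qquad V_i:=\frac{\sigma_i^2}{\beta}+\frac{2\tau_i^2+8\rho_i^2\sigma_i^2}{\gamma_i}.$$

For a large enough absolute constant $C_0$, the choice (2.3) ensures

$$h_i\le\frac{\beta R^2}{16}=\frac{\epsilon}{3200k},\qquad\frac{\chi_i}{n_i^2}\le\frac{\beta\gamma_i}{16},\qquad\frac{V_i}{n_i}\le\frac{\epsilon}{36k}.\tag{3.1}$$

The first inequality holds because $n^{3/2}\omega_i(Rn^{-3/2})$ is nonincreasing in $n$. The second follows from $\beta\gamma_i=\delta_i^2/(2\cdot10^5k^2R^2)$. The third uses $\rho_i^2/\delta_i^2\le2/\delta_i^2+2R^2/\epsilon^2$.

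Let $y^+:=\int_0^1y(t)\,dt$. The next bound holds regardless of the clocks of the other layers.

**Proposition 3** *For each $i$ there is a random variable $Z_i$ with $\mathbb EZ_i\le h_i+9V_i/n_i$ such that, simultaneously for all $w=(y,\lambda)\in W_i$,*

$$\int_0^1\langle T_i^t(w_i(t)),w_i(t)-w\rangle\,dt\ \ge\ \langle\lambda,f_i(y_i^+)\rangle-\langle\lambda_i^+,f_i(y)\rangle-\|w-\hat w_i^1\|_i^2-Z_i .$$

*Proof* We suppress $i$ except on $f_i$ and the weighted norms. We use

$$m_p\le 2/n,\qquad \sum_pm_p^2\le 2/n,\qquad m_p^2/t_p\le 4/n^2.$$

*One interval.* Let $I_p$ be the part of the integral over the $p$th interval. By skew-symmetry, $w'\mapsto\langle P^p(w'),w'-w\rangle$ is affine. The map $w'\mapsto\langle H(w'-\hat w^p),w'-w\rangle$ is convex. Jensen's inequality gives

$$I_p\ge m_p\langle P^p(\bar w^p),\bar w^p-w\rangle+\tfrac12\big(\|\bar w^p-\hat w^p\|_i^2+\|\bar w^p-w\|_i^2-\|\hat w^p-w\|_i^2\big).$$

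Projection onto the product set $W$ is nonexpansive in $\|\cdot\|_i$. Hence, with $\Delta^p:=g^p-P^p(\bar w^p)$,

$$\tfrac12\|\hat w^{p+1}-w\|_i^2\le\tfrac12\|\bar w^p-w\|_i^2-m_p\langle\Delta^p,\bar w^p-w\rangle+\tfrac12m_p^2\|\Delta^p\|_{i*}^2.$$

Combining the two inequalities,

$$\begin{aligned}I_p\ge{}& m_p\langle g^p,\bar w^p-w\rangle+\tfrac12\big(\|\hat w^{p+1}-w\|_i^2-\|\hat w^p-w\|_i^2\big)\\&+\tfrac12\|\bar w^p-\hat w^p\|_i^2-\tfrac12m_p^2\|\Delta^p\|_{i*}^2.\end{aligned}\tag{3.2}$$

*Prediction error.* Let $\zeta^p:=g^p-\Phi_{z^p}(\bar w^p)$, and let $\tilde\zeta^p$ be the sampling error in $P^p(\bar w^p)$. Then

$$\Delta^p=\chi\big(\Phi_{z^p}(\bar w^p)-\Phi_{z^p}(\hat w^p)\big)+\zeta^p-\tilde\zeta^p .$$

The point $z^p$ lies in $Y_i$, which has diameter at most $2\rho$. So Assumption 4 gives

$$\mathbb E\sup_{w'\in W}\|\Phi_{z^p}(w';\xi)-\Phi_{z^p}(w')\|_{i*}^2\le V.$$

Thus $\mathbb E\|\zeta^p\|_{i*}^2$ and $\mathbb E\|\tilde\zeta^p\|_{i*}^2$ are at most $V$. Also, $\|f_i'\|\le1$ implies

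$$\|\Phi_{z^p}(\bar w^p)-\Phi_{z^p}(\hat w^p)\|_{i*}^2\le\frac{\|\bar w^p-\hat w^p\|_i^2}{\beta\gamma}.$$

By the second inequality in (3.1),

$$\tfrac12m_p^2\|\Delta^p\|_{i*}^2\le\tfrac14\|\bar w^p-\hat w^p\|_i^2+2m_p^2\big(\|\zeta^p\|_{i*}^2+\|\tilde\zeta^p\|_{i*}^2\big).\tag{3.3}$$

*Linearization error.* By Assumption 2,

$$\begin{aligned}\langle\Phi_{z^p}(\bar w^p),\bar w^p-w\rangle&=\langle\lambda,\ell(\bar y^p;z^p)\rangle-\langle\bar\lambda^p,\ell(y;z^p)\rangle\\&\ge\langle\lambda,\ell(\bar y^p;z^p)\rangle-\langle\bar\lambda^p,f_i(y)\rangle .\end{aligned}$$

Let $a^p$ be the average of $y(t)$ over $[0,t_p]$, with $a^0$ arbitrary. Then

$$t_pa^p=t_{p-1}a^{p-1}+m_p\bar y^p,\qquad a^p-z^p=\frac{m_p}{t_p}(\bar y^p-\hat y^p).$$

Apply Assumption 3 at $a^p$ and Assumption 2 at $a^{p-1}$ to get

$$t_p\langle\lambda,f_i(a^p)\rangle\le t_{p-1}\langle\lambda,f_i(a^{p-1})\rangle+m_p\langle\lambda,\ell(\bar y^p;z^p)\rangle+t_p\,\omega(\|a^p-z^p\|).$$

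By (1.3) with $r=Rn^{-3/2}$, followed by (3.1), the last term is at most

$$\frac hn+\frac{4h}{R^2}\|\bar y^p-\hat y^p\|^2\le\frac hn+\frac14\|\bar w^p-\hat w^p\|_i^2 .$$

Summing over $p$ gives

$$\sum_pm_p\langle\Phi_{z^p}(\bar w^p),\bar w^p-w\rangle\ge\langle\lambda,f_i(y^+)\rangle-\langle\lambda^+,f_i(y)\rangle-h-\tfrac14\sum_p\|\bar w^p-\hat w^p\|_i^2.\tag{3.4}$$

*Noise.* Young's inequality gives

$$\sum_pm_p\langle\zeta^p,\bar w^p-w\rangle\ge\sum_pm_p\langle\zeta^p,\bar w^p-\hat w^1\rangle-\tfrac12\Big\|\sum_pm_p\zeta^p\Big\|_{i*}^2-\tfrac12\|w-\hat w^1\|_i^2.\tag{3.5}$$

Sum (3.2) over $p$ and insert (3.3)–(3.5). The terms $\|\bar w^p-\hat w^p\|_i^2$ cancel, and the claim follows with

$$Z:=h+2\sum_pm_p^2\big(\|\zeta^p\|_{i*}^2+\|\tilde\zeta^p\|_{i*}^2\big)+\tfrac12\Big\|\sum_pm_p\zeta^p\Big\|_{i*}^2-\sum_pm_p\langle\zeta^p,\bar w^p-\hat w^1\rangle .$$

The sample defining $\zeta^p$ is drawn after $\bar w^p$ is determined, so the $\zeta^p$ are martingale differences. The last sum therefore has mean zero, and

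$$\mathbb EZ\le h+\tfrac92V\sum_pm_p^2\le h+9V/n.\qquad∎$$

We now combine the layers.

**Proposition 4** *If $\mathbb E\,Q_{2\epsilon}(x^-,\lambda^-)\le2\epsilon$, then $\mathbb E\,Q_\epsilon(x^+,\lambda^+)\le\epsilon$. The stage makes at most $3n_i$ queries to layer $i$.*

*Proof* The query count is immediate. Integrate (2.4), and apply Proposition 3 and the convexity of $u$. Simultaneously for all $(y,\lambda)\in Y(\epsilon)\times\Lambda$,

$$\mathcal L(y^+,\lambda)-\mathcal L(y,\lambda^+)\le\sum_i\big(\beta\|y_i-\hat y_i^1\|^2+\gamma_i\|\lambda_i-\lambda_i^-\|^2+Z_i\big).$$

Choose $\lambda=\mu(x^+)$, and let $y$ attain the minimum in $D_\epsilon(\lambda^+)$. Write $Q:=Q_\epsilon(x^+,\lambda^+)$, which is a bounded random variable. By (2.1) and $2\beta\le\kappa$,

$$Q\le\sum_i\big(2\beta\|\hat y_i^1-y_i^*\|^2+\gamma_i\|\mu_i(x^+)-\lambda_i^-\|^2+Z_i\big).\tag{3.6}$$

We bound the three sums in expectation.

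For the first sum, note that $\mathbb E\|x^--x^*\|^2\le4R^2$. This is trivial if $R=1$, and follows from strong convexity otherwise. By (3.1), the sampling error of layer $i$ in Step 1 has second moment at most $\tau_i^2/n_i\le R^2/k^2$. By (N) and Minkowski's inequality, $\mathbb E\|\hat y_i^1-y_i^*\|^2\le9R^2$. So the first sum contributes at most $18k\beta R^2=0.09\epsilon$.

For the second sum, apply Proposition 2 to the *new* point $x^+$ and the *old* multiplier $\lambda^-$. The contribution is at most

$$\tfrac1{50}\big(2\epsilon+9\,\mathbb EQ+17\epsilon\big)=0.38\epsilon+0.18\,\mathbb EQ.$$

By (3.1), the third sum contributes at most $\epsilon/3200+\epsilon/4\le0.26\epsilon$.

Hence $\mathbb EQ\le0.73\epsilon+0.18\,\mathbb EQ$, which implies $\mathbb EQ\le\epsilon$. ∎

The complete method, for $0<\epsilon\le1$, starts from $x^0\in\arg\min_Xu$ and $\lambda^0=(1,0,\dots,0)$. With $J:=\lceil\log_2(3/\epsilon)\rceil$, it runs Algorithm 1 with the targets $2^{J-1}\epsilon,\dots,2\epsilon,\epsilon$.

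At accuracy $2^J\epsilon\ge3$ we have $Y_1\subseteq2B$. Since $\mathcal L(y,\lambda^0)=u(y_k)+f_1(y_1)$, it follows that $Q_{2^J\epsilon}(x^0,\lambda^0)\le3\le 2^J\epsilon$. By Proposition 4 and induction, the final point $\bar x$ and the number $N_i$ of queries to layer $i$ satisfy

$$\mathbb E[f(\bar x)-f_*]\le\epsilon,\qquad N_i\le Ck^2\sum_{s=0}^{J-1}K_i(2^s\epsilon).\tag{3.7}$$

### 3.2 General Convex Problems

**Theorem 1** *Let Assumptions 1–4 hold with $\alpha=0$, and let $0<\epsilon\le1$. The multirate method returns $\bar x\in X$ with $\mathbb E[f(\bar x)-f_*]\le\epsilon$. For every $i$, it makes at most*

$$Ck^2\big(N_i^*(\epsilon)+\log(3/\epsilon)\big)$$

*queries to layer $i$.*

*Proof* The two monotonicity properties of a modulus, applied to each term of (1.2), show that

$$\sqrt N\,\mathcal E_i(N)\ \text{ is nonincreasing},\qquad N^2\mathcal E_i(N)\ \text{ is nondecreasing}.\tag{3.8}$$

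We claim that $K_i(\epsilon')\le12N_i^*(\epsilon')$ for every $\epsilon'>0$. Let $N=N_i^*(\epsilon')$, and evaluate all stage parameters at $\epsilon'$. Here $R=1$.

- Directly from (1.2), $\bar n_i\le N$ and $\sigma_i^2/\epsilon'^2\le N$.
- The number $r=\chi_i/N+\tau_i/\sqrt N$ satisfies $r\le2$ and $\Omega_i(r)\le\epsilon'$. Hence $\delta_i\ge r/2$, which gives $\chi_i/\delta_i\le2N$ and $\tau_i^2/\delta_i^2\le4N$.
- Since $\delta_i\ge\min\{1,\epsilon'/2\}$, we also have $\sigma_i^2/\delta_i^2\le4N$.

This proves the claim. The second part of (3.8) gives $N_i^*(2^s\epsilon)\le2^{-s/2}N_i^*(\epsilon)+1$. Substituting both bounds into (3.7) completes the proof. ∎

By (3.8), $N_i^*(\epsilon)\ge\sqrt{\mathcal E_i(1)/\epsilon}$. The logarithm is therefore of lower order unless $\mathcal E_i$ vanishes identically.

### 3.3 Strongly Convex Problems

**Theorem 2** *Let Assumptions 1–4 hold with $\alpha>0$, and let $0<\epsilon\le1$. The multirate method returns $\bar x$ with $\mathbb E[f(\bar x)-f_*]\le\epsilon$. Consider a layer with $\omega_i(r)\le L_ir^2/2+M_ir$.*

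*a) If $\Omega_i(r)\le Lr^2/2$, then*

$$N_i\le Ck^2\Big[\Big(1+\sqrt{\tfrac{L_i+\chi_iL}{\alpha}}\Big)\log\tfrac3\epsilon+\frac{M_i^2+\sigma_i^2}{\alpha\epsilon}+\frac{(L+\alpha)(\sigma_i^2+\tau_i^2)}{\epsilon}\Big].$$

*b) For arbitrary outer layers,*

$$N_i\le Ck^2\Big[\Big(1+\sqrt{\tfrac{L_i}{\alpha}}\Big)\log\tfrac3\epsilon+\frac{\chi_i}{\sqrt{\alpha\epsilon}}+\frac{M_i^2+\sigma_i^2}{\alpha\epsilon}+(\sigma_i^2+\tau_i^2)\Big(\frac{\alpha}{\epsilon}+\frac1{\epsilon^2}\Big)\Big].$$

*Proof* At any stage accuracy $\epsilon'$, we have $R^2\le\epsilon'/\alpha$ and $R^{-2}\le1+\alpha/\epsilon'$. The first inequality gives

$$\bar n_i\le1+\sqrt{L_i/\alpha}+4M_i^2/(\alpha\epsilon').$$

In case a) we have $\delta_i\ge\min\{R,\sqrt{\epsilon'/L}\}$, and in case b) we have $\delta_i\ge\min\{R,\epsilon'/2\}$. Insert these bounds into (2.3) and sum over the stages in (3.7). ∎

In particular, an exact smooth layer with smooth outer layers needs only $\mathcal O(\log(1/\epsilon))$ queries, however noisy or non-smooth the layers inside it are.

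## 4 Lower Complexity Bounds

The term $\chi_i/N$ rests on the difficulty of solving linear equations with matrix-vector products. For deterministic methods this is classical [13]; see also [17]. Randomized lower bounds for linear systems appear in [1, 2]. We prove the form we need by adapting the conditioning argument of [1].

We use Edelman's theorem [5]: if $G_m$ is an $m\times m$ matrix with independent standard normal entries, then for each $t>0$ its least singular value satisfies

$$\lim_{m\to\infty}\mathbb P\big(\sqrt m\,s_{\min}(G_m)\le t\big)=1-e^{-t-t^2/2}.\tag{4.1}$$

**Lemma 1** *There is an absolute constant $n_0$ with the following property. Let $n\ge\max\{n_0,6N+2\}$, $G=G_n$ and $\eta=1/100$, and let $b$ be a fixed unit vector. Suppose a randomized method makes at most $2N$ products with $G$ and $N$ products with $G^\top$, and returns $x$ with $\|x\|\le10$. Then*

$$\mathbb P\big(\|Gx-b\|\le\eta/\sqrt n\big)\le0.44.$$

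*Proof* Give the method the additional product $Gx$. For every product $Gv$ that it has received, also give it $G^\top(Gv)$. The *transcript* consists of all these products and the method's random seed. It determines the event $\mathcal A:=\{\|Gx-b\|\le\eta/\sqrt n\}$.

Let $V$ and $U$ be the spans of the vectors multiplied by $G$ and by $G^\top$, respectively. Then

$$GV\subseteq U,\qquad m:=n-\dim U\ge n-(3N+1)\ge n/2.$$

The products are adaptively chosen linear measurements of a standard Gaussian vector. Conditionally on the transcript, the unmeasured block $\Gamma:=P_{U^\perp}G|_{V^\perp}$ is therefore still standard Gaussian. Here $P$ denotes orthogonal projection.

The matrix $G$ is almost surely invertible. So $\mathcal K:=\ker(P_UG)$ has dimension $m$, and it is determined by the transcript. Since $GV\subseteq U$,

$$Gv=\Gamma P_{V^\perp}v\qquad(v\in\mathcal K).$$

It follows that $P_{V^\perp}$ is injective on $\mathcal K$. The restriction of $\Gamma$ to $P_{V^\perp}\mathcal K$ is thus conditionally an $m\times m$ standard Gaussian matrix. Because $\|v\|\ge\|P_{V^\perp}v\|$, its least singular value is at least $s_{\min}(G)$.

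Let $\mathcal B:=\{s_{\min}(G)\le\eta/\sqrt n\}$. For large $n_0$, (4.1) gives $\mathbb P(\mathcal B)\le2\eta$ and

$$\mathbb P(\mathcal B\mid\text{transcript})\ge\min_{n/2\le m\le n}\mathbb P\big(\sqrt m\,s_{\min}(G_m)\le\eta/\sqrt2\big)\ge\eta/2 .$$

Let $a$ be a unit left singular vector for $s_{\min}(G)$, with a random sign. By orthogonal invariance, it is uniform on the sphere and independent of $s_{\min}(G)$. On $\mathcal A\cap\mathcal B$,

$$|\langle a,b\rangle|\le\|Gx-b\|+s_{\min}(G)\|x\|\le11\eta/\sqrt n.$$

For $n\ge3$, the density of $\langle a,b\rangle$ is at most $\sqrt{n/(2\pi)}$. So $|\langle a,b\rangle|\le11\eta/\sqrt n$ has probability at most $11\eta$. Therefore

$$\tfrac\eta2\,\mathbb P(\mathcal A)\le\mathbb P(\mathcal A\cap\mathcal B)\le11\eta\cdot2\eta,$$

and $\mathbb P(\mathcal A)\le44\eta$. ∎

**Theorem 3** *Fix a problem class, a layer $i$ and $N\ge1$. For every randomized method that makes at most $N$ queries to layer $i$, there is an instance in the class on which its output $\hat x$ satisfies*

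$$\mathbb E[f(\hat x)-f_*]\ge\frac ck\,\mathcal E_i(N).$$

*This remains true if all other layers are revealed to the method.*

*Proof* We prove four lower bounds, of orders

$$N\omega_i(N^{-3/2}),\qquad\frac{\sigma_i}{\sqrt N},\qquad\omega_j\Big(\frac{\tau_i}{\sqrt N}\Big),\qquad\omega_j\Big(\frac{\chi_i}{N}\Big),$$

the last two for each $j\prec i$. They imply the theorem because $\Omega_i(r+s)\le4k\max_{j\prec i}\omega_j(\max\{r,s\})$ for $i\ge2$, and $\Omega_1=0$. A bound that equals zero needs no proof.

In each construction, choose a path from $k$ to $1$ through $i$, and also through $j$ when $j$ is used. All other edges carry the scalar zero. The remaining layers on the path copy their input along it, and $u=0$. Oracles are exact unless stated otherwise.

At most one layer is nonlinear. It places a convex scalar function on the path, with multiplier one. So Assumption 2 holds with the sets described after it. When a random instance falls outside the class, we stop the method after $N$ queries to layer $i$ and require an output in $X$.

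*(a) Curvature of layer $i$.* We use the construction of [14] with local smoothing [3, 6]. Let $X=B$ and

$$T=N+1,\qquad r=T^{-3/2},\qquad\theta=r/4,\qquad\nu=\theta/16.$$

For a uniformly random orthonormal family $v_1,\dots,v_T$, define

$$\varphi^l(y):=\max\Big\{2\|y\|-3,\ \max_{p\le l}\big(\langle v_p,y\rangle-p\theta\big)\Big\},$$

$$\varphi^l_\nu(y):=\min_z\Big\{\varphi^l(z)+\frac{\|z-y\|^2}{2\nu}\Big\}.$$

The envelope $\varphi_\nu^l$ is convex, 2-Lipschitz and $(1/\nu)$-smooth. Its minimizing $z$ lies within $2\nu$ of $y$, and $\varphi^l-2\nu\le\varphi^l_\nu\le\varphi^l$. Its linearization error at distance $s$ is at most $\min\{4s,32s^2/r\}$. By (1.3), the layer

$$f_i:=\frac{\omega_i(r)}{32r}\,\varphi_\nu^T$$

has modulus $\omega_i$. It satisfies Assumption 1 because the prefactor is at most $1/16$.

Run the method, answering its $l$th query to this layer, at the point $y^l$, with $\varphi_\nu^l$ in place of $\varphi_\nu^T$. Call the output $y^T$. Then $y^l$ depends only on the seed and on $v_1,\dots,v_{l-1}$. Given these, each $v_p$ with $p\ge l$ is uniform on the unit sphere of their orthogonal complement.

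In a sufficiently high dimension, a union bound therefore gives, with probability at least $1/2$,

$$|\langle v_p,y^l\rangle|\le\theta/4\qquad\text{whenever }p\ge l\text{ and }\|y^l\|\le4.$$

On this event, $\varphi^l=\varphi^T$ within distance $\theta/4$ of $y^l$. Indeed, if $\|y^l\|\le4$, the $l$th affine piece dominates all later ones there. Otherwise the norm term dominates. Since $2\nu<\theta/4$, all answers agree with those of the true oracle.

On the same event,

$$\varphi_\nu^T(y^T)\ge-(T+\tfrac38)\theta\ge-\frac1{2\sqrt T},\qquad \varphi_\nu^T\Big(-\frac1{\sqrt T}\sum_pv_p\Big)\le-\frac1{\sqrt T}.$$

The expected error is thus at least $T\omega_i(T^{-3/2})/128\ge cN\omega_i(N^{-3/2})$.

*(b) Noise in derivatives.* Let $n=16N$, $X=B\subset\mathbb R^n$ and $a=\sigma_i/(4\sqrt N)\le1/4$. Take $f_i(y)=\langle s,y\rangle$ with $s\sim\mathcal N(0,a^2I/n)$. Values are exact, and gradients carry independent $\mathcal N(0,\sigma_i^2I/n)$ noise.

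Reveal all $N$ noisy gradients at the start. The posterior of $s$ is then an isotropic Gaussian with coordinate variance at most $a^2/n$. Its mean has second moment at most $Na^4/\sigma_i^2=a^2/16$.

The $N$ exact values are adaptive linear measurements. They add at most $Na^2/n=a^2/16$ to that second moment. Hence $\mathbb E\langle s,\hat x\rangle\ge-a/\sqrt8$. On the other hand, $\mathbb E\|s\|\ge\mathbb E\|s\|_1/\sqrt n=a\sqrt{2/\pi}$.

The error equals $\|s\|+\langle s,\hat x\rangle$. Instances with $\|s\|>1$ lie outside the class and contribute at most $2\mathbb E\|s\|^4\le6a^4\le a/10$ to its mean. The remaining instances contribute at least $a/3$.

*An outer layer for (c) and (d).* For $r>0$, let layer $j$ compute

$$\psi_r(v):=\frac{\omega_j(r)}{2r}\cdot\begin{cases}\|v\|^2/(2r),&\|v\|\le r,\\ \|v\|-r/2,&\|v\|>r.\end{cases}$$

This function is convex, nonnegative and 1-Lipschitz. Its linearization error at distance $s$ is at most

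$$\frac{\omega_j(r)}{2r}\min\Big\{2s,\frac{s^2}{2r}\Big\}\le\omega_j(s).$$

Also $\psi_r(0)=0$, and $\psi_r(v)\ge\omega_j(r)/4$ when $\|v\|\ge r$.

*(c) Noise in values.* Let $X=[-\frac12,\frac12]$ and $r=\tau_i/(2\sqrt N)$. Take $f_i(y)=y-b$, where $b$ is uniform on $\{-r,r\}$. Values carry $\mathcal N(0,\tau_i^2)$ noise.

The Kullback–Leibler divergence between the two transcript laws is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. So with probability at least $1/4$ we have $b\hat x\le0$, and hence $|\hat x-b|\ge r$. The expected error is at least $\omega_j(r)/16\ge\omega_j(\tau_i/\sqrt N)/64$.

*(d) Matrix-free access.* Suppose $\chi_i=1$. Let $n=\max\{n_0,6N+2\}$, and take $G$, $b$ and $\eta$ from Lemma 1. Set

$$X=\tfrac12B\subset\mathbb R^n,\qquad f_i(y)=\frac{Gy-b/20}{3\sqrt n},\qquad r=\frac{\eta}{60n}.$$

We may take $b$ to be the first coordinate vector. Then $1/\|G^{-1}b\|$ is the distance from the first row of $G$ to the span of the others. This is the absolute value of a standard normal variable, so $\|G^{-1}b\|\le10$ with probability at least $0.92$.

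Also, $\|G\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$. For large $n_0$, both events hold with probability at least $0.9$. The instance is then in the class, and $f_*=0$.

Lemma 1, applied to $20\hat x$, shows that $\|f_i(\hat x)\|\le r$ has probability at most $0.44$. So instances in the class contribute at least $0.46\,\omega_j(r)/4$ to the expected error. Since $r$ is of order $1/N$, this is at least $c\,\omega_j(1/N)$ by (1.3).

In each construction only layer $i$ is random, and averaging yields a fixed hard instance. ∎

**Corollary 1** *Suppose a method guarantees expected accuracy $\epsilon$ on a problem class with at most $N_i\ge1$ queries to layer $i$. Then $N_i\ge cN_i^*(\epsilon)/k^2$ for every $i$.*

*Proof* Theorem 3 gives $\mathcal E_i(N_i)\le Ck\epsilon$. By the first part of (3.8), $\mathcal E_i(\lceil Ck\rceil^2N_i)\le\epsilon$. ∎

## 5 Applications

In both examples, the graph and the scale parameters are fixed.

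### 5.1 A Mixed Chain

Consider $f_1\circ f_2\circ f_3\circ f_4$ with matrix-free oracles. Suppose $f_1$ and $f_3$ are exact and smooth, $f_2$ is non-smooth, and $f_4$ has noisy derivatives. The method of [23] calls every layer on the order of $\epsilon^{-2}$ times. By Theorems 1 and 3, the optimal counts are of orders

$$(\epsilon^{-1/2},\ \epsilon^{-2},\ \epsilon^{-1},\ \epsilon^{-2}).$$

The two smooth layers have different complexities because they lie on different sides of $f_2$. A Jacobian oracle for $f_3$ would reduce its count to $\epsilon^{-1/2}$. Complete knowledge of $f_1$, $f_2$ and $f_4$ would not.

### 5.2 Stochastic Composite Optimization

Section 6.2 of [22] considers $F(Ax)+g(x)$, with $F$ non-smooth and $g$ smooth and stochastic. Suppose products with $A$ are exact. In the graph of this problem, $F$ lies outside $A$, but only an addition lies outside $g$. Thus $\mathcal O(1/\epsilon)$ products with $A$ suffice, together with $\mathcal O(\epsilon^{-1/2}+\sigma_g^2\epsilon^{-2})$ queries to $g$. For exact $g$, these are the orders obtained in [11].

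The same section considers the maximum of several such functions. Each matrix still needs only $\mathcal O(1/\epsilon)$ products. Each $g$ is scalar, so its gradient is its Jacobian, and its count becomes

$$\mathcal O\big(\epsilon^{-1/2}+(\sigma_g^2+\tau_g^2)\epsilon^{-2}\big).$$

The outer maximum makes noise in the values of $g$ costly. That cost is not passed on to the other functions or to the matrices.

## 6 Conclusion

For a fixed number of layers, (1.2) gives the dimension-free oracle complexity of every layer of a convex nested problem, up to constants and an additive logarithm. Each layer must solve its own one-layer problem. It must also determine its output to the tolerance $\delta_i$ set by the layers outside it, which costs order $\chi_i/\delta_i+\tau_i^2/\delta_i^2$ queries. These requirements are necessary, and they can all be met at once.

Our upper and lower bounds do not match in their dependence on $k$, and for strongly convex problems we have proved upper bounds only. We have not treated proximal oracles for the layers, small layer dimensions, or unknown smoothness and noise parameters.
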